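# No Dimension-Free Algorithm Computes Goldstein Stationarity from Adversarially Biased Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a local oracle, a randomized algorithm can find an $(\epsilon,\delta)$-Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^d$ with bounded initial gap in a number of calls independent of $d$. Tian and So, and Jordan et al., showed that a deterministic algorithm cannot. We ask how good the randomness has to be.

We give the algorithm infinitely many bits drawn from a worst-case law. Each bit has conditional bias at most $\gamma\in(0,\frac12)$, and the first $n$ bits have min-entropy at least $n-g(n)$, with $g$ nondecreasing. For fixed $\epsilon<L/\sqrt2$ and fixed, sufficiently small $\delta$, the number of calls needed to visit a stationary point is $\Theta(1)$ if $g$ is bounded and $\Theta(d)$ otherwise, however slowly $g$ grows. The lower bound holds for piecewise linear functions, even if the oracle reveals a radius on which its answer is exact. For unbounded $g$, general zero-respecting algorithms can be made to fail forever, almost surely, on a Lipschitz function of two variables. Both lower bounds come from a reduction that simulates each local oracle call with one function value.

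## 1 Introduction

Randomization plays an unusual role in nonsmooth nonconvex optimization. Consider
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. The standard tractable goal is Goldstein approximate stationarity (GAS) [9]: some convex combination of subgradients taken within distance $\delta$ should have norm at most $\epsilon$. Zhang et al. [22] reached this goal at a dimension-free cost by sampling uniformly from line segments. The method of Cutkosky, Mehta and Orabona [4] needs $O(\Delta L^2\delta^{-1}\epsilon^{-3})$ calls.

Tian and So [19] proved that the sampling cannot be removed. Deterministic algorithms need $\Omega(d)$ calls (see also Jordan et al. [11]), and deterministic general zero-respecting algorithms have no finite guarantee even for $d=2$. Kornowski [12] and Ding and Yuan [6] have since raised the first bound to $\exp(\Omega(d))$.

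These results compare perfect randomness with none. A classical intermediate model, due to Santha and Vazirani [18], lets an adversary bias each coin slightly, depending on the earlier outcomes. Such coins suffice for all of BPP [20, 2], so one may expect them to suffice for dimension-free optimization. The question of this paper is whether they do.

### 1.1 Our Results and Techniques

Let $\mathcal S(\gamma,g)$ be the class of laws on infinite bit sequences in which each bit has conditional bias at most $\gamma$, and the first $n$ bits lack at most $g(n)$ bits of min-entropy. An algorithm must work for every law in the class. It may apply any Borel map to the entire sequence before each query, and it succeeds if one of its queries is GAS.

Fix $\gamma\in(0,\frac12)$, $\epsilon<L/\sqrt2$ and a sufficiently small $\delta$. Corollary 3.5 states:

> **The complexity of $(\epsilon,\delta)$-GAS is $\Theta(1)$ if $g$ is bounded, and $\Theta(d)$ if $g$ is unbounded.**

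Thus a loss of about $\log\log n$ bits of entropy among the first $n$ already destroys every dimension-free guarantee. The constant $1/\sqrt2$ cannot be increased, because a deterministic dimension-free method exists above it [6, Proposition 5.3].

The second impossibility result of [19] extends as well. For $\epsilon<L/\sqrt2$, $\delta<\Delta/L$ and $d\ge2$, Theorem 3.3 states:

> **If $g$ is unbounded, then for any countable family of general zero-respecting algorithms there are one source and one Lipschitz instance on which, almost surely, none of them ever queries a GAS point.**

Behind both statements is a reduction (Theorem 3.6). Under a worst-case source, a local oracle gives no more than function values give under perfect randomness, up to one dimension and an explicit change of parameters.

The deterministic lower bounds plant a misleading affine piece at each of finitely many known queries. Here the queries range over an uncountable set. Planting affine pieces around such a set changes the function values. The altered digits could then disclose the hidden objective, or serve the algorithm as a new random seed.

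We proceed in three steps.

1. We bias the coins so that countably many prescribed Borel functions of the seed all take values in one Lebesgue null set.
2. We compose the objective with maps that are close to the identity and locally constant near products of that set. Their Jacobians are nearly scalar, which controls the Goldstein subdifferential. They do not depend on the objective, so they disclose nothing about it.
3. We round the resulting local constants to rationals. Only countably many transcripts can then occur, and the first step handles all of them in advance.

### 1.2 Related Work

**Lower bounds.** The closest results are [19, 11, 12, 6], all for deterministic algorithms. From them we take the idea of showing the gradient $e_1$ at every query while keeping nearby gradients in a common half-space. The exponential bounds of [12, 6] hold for $\epsilon<L/32$ and $\epsilon<L/3$, respectively. They cannot extend to our model, where $O(d)$ calls suffice. Xia and Yuan [21] prove lower bounds for randomized algorithms that see only function values. Our reduction carries their exact-value bound over to local oracles.

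**Imperfect randomness.** Impossibility results for Santha–Vazirani sources are known for extraction [18] and cryptography [7]. We use the observation of Reingold, Vadhan and Wigderson [17] that a density close to one defines such a source. Our upper bounds combine known tools: the methods of [4, 13] and block-source extraction [2, 16].

**Lipschitz functions on small sets.** Prescribing derivatives by a uniformly small perturbation is a familiar theme in geometric measure theory [1]. Lemma 3.10 is an elementary piecewise linear relative of constructions for purely unrectifiable sets [15, 8], and its use of nested neighborhoods comes from that literature.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B_r(x)$ is a closed ball, and $\mathbb B=\mathbb B_1(0)$. Distance in the maximum norm is $\operatorname{dist}_\infty$. The Lebesgue measure of $S\subseteq\mathbb R$ is $|S|$. For $z\in\mathbb R^d$ we write $\bar z=(z_2,\dots,z_d)$. Piecewise linear (PL) maps are continuous and have finitely many affine pieces.

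**Organization.** Section 2 gives the background. Section 3 states and proves the results, and Section 4 concludes.

## 2 Preliminaries

### 2.1 Generalized Differentiation and Stationarity

For Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$.

**Definition 2.1 (GAS).** Let $\partial_\delta f(x)=\operatorname{Conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$. The point $x$ is $(\epsilon,\delta)$-GAS if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Fact 2.2 (cf. [3, 9, 14]).** Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz.

- The set $\partial_\delta f(x)$ is a nonempty compact convex subset of $L\mathbb B$.
- We have $f(y)-f(x)=\langle\xi,y-x\rangle$ for some $\xi\in\partial f(z)$ with $z\in[x,y]$.
- We have $f(x+v)-f(x)\le\int_0^1\max_{\xi\in\partial f(x+sv)}\langle\xi,v\rangle\,ds$.
- The average $f_\rho(x)$ of $f$ over $\mathbb B_\rho(x)$ is $C^1$. For $w$ uniform on the unit sphere,
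$$\nabla f_\rho(x)=\mathbb E\Big[\tfrac d{2\rho}\big(f(x+\rho w)-f(x-\rho w)\big)w\Big]\in\partial_\rho f(x).$$

### 2.2 Imperfect Sources

A *source* is a Borel probability measure on $\Omega=\{0,1\}^{\mathbb N}$. The fair source is $\lambda$. The $\sigma$-field generated by the first $n$ bits is $\mathcal B_n$, and $[w]$ is the set of sequences beginning with the word $w$. Throughout, $\gamma\in(0,\frac12)$ and $g:\mathbb N\to[0,\infty)$ is nondecreasing.

**Definition 2.3.** A source $\mu$ belongs to $\mathcal S(\gamma,g)$ if, for every $n\ge0$ and every word $w$ of length $n$,
$$(\tfrac12-\gamma)\mu[w]\le\mu[w1]\le(\tfrac12+\gamma)\mu[w],\qquad \mu[w]\le2^{g(n)-n}.$$

The first condition is that of [18]. The second restricts the adversary further.

## 3 Inapproximability under Imperfect Randomness

### 3.1 Settings

**Local oracle.** A local oracle for $F$ assigns to each $z$ a pair $(G,\nu)$ with $\nu>0$ and $F=G$ on $\mathbb B_\nu(z)$. An *instance* is a function together with such an oracle. It is fixed before the seed is drawn.

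**Remark 3.1.** The oracle of [19] withholds $\nu$, and the resisting argument there depends on this. Our lower bounds allow $\nu$ to be revealed, although it need not be the largest valid radius. Our upper bounds do not use it.

**Algorithm classes.** An *algorithm* $A$ chooses its $t$-th query as $A_t(\omega;r_1,\dots,r_{t-1})\in\mathbb R^d$, where $\omega\in\Omega$ is the seed and the $r_i$ are the earlier replies. We require only that $A_t$ be Borel in $\omega$ for fixed replies. An output can be treated as one more query.

Following [19], $A$ is *general zero-respecting* if, for every seed and instance, a query has zero $j$-th coordinate whenever $F$ is invariant along $e_j$ in a neighborhood of each earlier query. In particular, its first query is $0$.

A *value algorithm* receives only function values, and is jointly Borel in the seed and those values.

**Function class.** The class $\mathcal F_d(L,\Delta)$ consists of the $L$-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$. We always assume $d\ge2$ and $L,\Delta,\epsilon,\delta>0$.

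Let $T^*(d)$ be the least $T$ for which some algorithm has an $(\epsilon,\delta)$-GAS point among its first $T$ queries with probability at least $2/3$, for every instance in $\mathcal F_d(L,\Delta)$ and every source in $\mathcal S(\gamma,g)$. Here "with probability at least $p$" means on a Borel set of seeds of measure at least $p$.

### 3.2 Main Results

**Theorem 3.2 (general algorithms).** Suppose that $g$ is unbounded, $\epsilon<L/\sqrt2$, and
$$\beta:=1-\frac{\epsilon^2}{L^2-\epsilon^2}-\Big(\frac{\delta L}{\Delta}\Big)^2>0.\tag{1}$$
For every algorithm there are a source in $\mathcal S(\gamma,g)$ and a PL instance in $\mathcal F_d(L,\Delta)$ such that, with probability at least $1-2e^{-\beta(d-1)/10}$, none of the first $\lfloor\beta(d-1)/8\rfloor$ queries is $(\epsilon,\delta)$-GAS.

For each $\epsilon<L/\sqrt2$, condition (1) holds once $\delta$ is small enough.

**Theorem 3.3 (general zero-respecting algorithms).** Suppose that $g$ is unbounded, $\epsilon<L/\sqrt2$, and $\delta<\Delta/L$. For every countable family of general zero-respecting algorithms on $\mathbb R^d$, there is a source in $\mathcal S(\gamma,g)$ with the following properties.

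- (a) There is one instance in $\mathcal F_d(L,\Delta)$ on which, almost surely, no algorithm of the family ever queries an $(\epsilon,\delta)$-GAS point.
- (b) For each algorithm of the family, each $T<\infty$ and each $\eta>0$, there is a PL instance in $\mathcal F_d(L,\Delta)$ on which, with probability at least $1-\eta$, none of the first $T$ queries is $(\epsilon,\delta)$-GAS.

The hypothesis on $g$ and the linear dependence on $d$ are both optimal.

**Theorem 3.4 (upper bounds).** Suppose that $\epsilon\le L$ and $\epsilon\delta\le\Delta$, and put $\Gamma=\Delta L^2/(\delta\epsilon^3)$.

- (a) If $g\le b$, then $T^*(d)=O((1+b)\Gamma)$, by a general zero-respecting algorithm.
- (b) For every $g$, we have $T^*(d)\le C_\gamma\, d\,\Gamma$, by a value algorithm. The constant $C_\gamma$ depends only on $\gamma$.

Theorems 3.2 and 3.4 give the dichotomy.

**Corollary 3.5.** Fix $\gamma,g,L,\Delta,\epsilon,\delta$ with $\epsilon<L/\sqrt2$ and (1). As $d\to\infty$, we have $T^*(d)=\Theta(1)$ if $g$ is bounded, and $T^*(d)=\Theta(d)$ otherwise.

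The mechanism behind the lower bounds applies to arbitrary Lipschitz objectives.

**Theorem 3.6 (reduction to function values).** Suppose that $g$ is unbounded and that positive parameters satisfy
$$L'<L,\qquad\Delta'<\Delta,\qquad\delta'>\delta,\qquad \frac1{\epsilon^2}>\frac1{\epsilon'^2}+\frac1{L'^2}.$$
For every algorithm $A$ on $\mathbb R^d$ there are $\mu\in\mathcal S(\gamma,g)$ and a value algorithm $B$ on $\mathbb R^{d-1}$ with the following property. For each $f\in\mathcal F_{d-1}(L',\Delta')$ there is an instance $F\in\mathcal F_d(L,\Delta)$ such that, $\mu$-almost surely and for all $t$,
$$\text{query $t$ of $A$ on $F$ is $(\epsilon,\delta)$-GAS}\ \Longrightarrow\ \text{query $t$ of $B$ on $f$ is $(\epsilon',\delta')$-GAS}.$$
If $A$ is deterministic, so is $B$.

**Remark 3.7.** Since $\mu$ does not depend on $f$, the algorithm $B$ with seed law $\mu$ is an ordinary randomized algorithm. For $\epsilon\le L/3$ we may take $(L',\Delta',\epsilon',\delta')=(L/2,\Delta/2,2\epsilon,2\delta)$. This imports known lower bounds.

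For example, let $m=\min\{\Delta/(\delta\epsilon),L^2/\epsilon^2\}$. By [21, Corollary 2.4], there is an absolute constant $C$ such that, if $m\ge C$ and $d\ge Cm\log(2+m)$, a randomized algorithm needs $\Omega(dm)$ exact values to *output* an $(\epsilon,\delta)$-GAS point with probability $2/3$. With other absolute constants, the same bound therefore holds for local oracle calls under $\mathcal S(\gamma,g)$, for every unbounded $g$.

### 3.3 Proofs

#### 3.3.1 The Construction

**A resisting source.** The first goal is to confine countably many functions of the seed to a null set.

Call a source *finitary* if it has a positive density with respect to $\lambda$ that depends on finitely many bits. Suppose the density of $\mu$ is $\mathcal B_n$-measurable. A *tilt of $\mu$ at $n$* is a source
$$\mu'=(1+2\gamma\varphi)\mu,$$
where $\varphi$ depends on finitely many bits, $|\varphi|\le1$, and $\mathbb E_\lambda[\varphi\mid\mathcal B_n]=0$.

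A tilt is finitary, agrees with $\mu$ on $\mathcal B_n$, and satisfies $\mu'\le2\mu$. Under $\mu'$, each bit after the $n$-th equals $1$ with conditional probability
$$\frac{1+2\gamma\varphi_1}{2+2\gamma\varphi_0+2\gamma\varphi_1}\in[\tfrac12-\gamma,\tfrac12+\gamma],\tag{2}$$
where $\varphi_0,\varphi_1\in[-1,1]$ are the $\lambda$-averages of $\varphi$ over the two continuations of the past.

Moreover, $\varphi$ has $\mu$-integral zero against every $\mathcal B_n$-measurable function. Hence, for every Borel set $E$,
$$|\mu'(E)-\mu(E)|\le\big\|1_E-\mathbb E_\lambda[1_E\mid\mathcal B_n]\big\|_{L^1(\mu)}.\tag{3}$$
For fixed $\mu$ and $E$, the right side tends to zero as $n\to\infty$, by martingale convergence.

For a Borel map $X:\Omega\to(0,1)$ and a finite measure $\mu$, let $p$ be the density of the absolutely continuous part of the image of $\mu$ under $X$. Define
$$a_X(\mu)=\int_0^1\sqrt{p(t)}\,dt.$$
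The inequality $|\sqrt p-\sqrt{p'}|\le\sqrt{|p-p'|}$ and Cauchy–Schwarz give
$$|a_X(\mu)-a_X(\mu')|\le\|\mu-\mu'\|_1^{1/2},\tag{4}$$
where $\|\cdot\|_1$ is the total variation norm.

**Lemma 3.8.** There is $q<1$, depending only on $\gamma$, with the following property. For every Borel $X:\Omega\to(0,1)$ and every finitary $\mu$ with $\mathcal B_n$-measurable density, some tilt $\mu'$ at $n$ satisfies $a_X(\mu')\le q\,a_X(\mu)$.

*Proof.* If $a_X(\mu)=0$, take $\varphi=0$. Otherwise, let $Z$ be a Borel null set carrying the singular part of the law of $X$. Let $\chi_k(t)=(-1)^{\lfloor2^kt\rfloor}$, and recall that $\int_0^1\chi_kh\to0$ for every integrable $h$. Put
$$\psi_k=\tfrac12\chi_k(X)\,1_{\{X\notin Z\}}.$$
For each word $w$ of length $n$, the image under $X$ of $\mu$ restricted to $[w]\cap\{X\notin Z\}$ is absolutely continuous. Thus $\int_{[w]}\psi_k\,d\mu\to0$. On $[w]$ the measure $\mu$ is a positive multiple of $\lambda$, so $\mathbb E_\lambda[\psi_k\mid\mathcal B_n]\to0$ uniformly.

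The image of $(1+2\gamma\psi_k)\mu$ has absolutely continuous density $(1+\gamma\chi_k)p$. Let
$$q_0=\tfrac12\big(\sqrt{1+\gamma}+\sqrt{1-\gamma}\big)<1.$$
Since $\sqrt{1+\gamma\chi_k}-q_0$ is a fixed multiple of $\chi_k$,
$$a_X\big((1+2\gamma\psi_k)\mu\big)\longrightarrow q_0\,a_X(\mu).$$

For $n'>n$, the function $\varphi=\mathbb E_\lambda[\psi_k\mid\mathcal B_{n'}]-\mathbb E_\lambda[\psi_k\mid\mathcal B_n]$ defines a tilt at $n$. Taking first $k$ and then $n'$ large makes $\|\varphi-\psi_k\|_{L^1(\mu)}$ arbitrarily small. By (4), the claim holds with $q=(1+q_0)/2$. ∎

**Lemma 3.9 (resisting source).** Suppose that $g$ is unbounded. For every countable family of Borel maps $X_j:\Omega\to\mathbb R$, there are $\mu\in\mathcal S(\gamma,g)$ and nonempty compact null sets $C_1\subseteq C_2\subseteq\cdots\subseteq\mathbb R$ such that, $\mu$-almost surely, every $X_j$ lies in $\bigcup_kC_k$.

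*Proof.* After composing with a diffeomorphism, we may assume that the maps take values in $(0,1)$. List them as $Y_1,Y_2,\dots$, with each map appearing infinitely often. Start from $\lambda$ and proceed in phases.

In phase $k$, apply Lemma 3.8 at least once, and repeat until the current source has $a_{Y_k}<2^{-k}$. Let $p$ be the absolutely continuous density of the current law of $Y_k$, and let $Z$ be a Borel null set carrying its singular part. Put $S_k=Z\cup\{p>1\}$. Then
$$|S_k|\le\int\sqrt p<2^{-k},\qquad \Pr(Y_k\notin S_k)=\int_{\{p\le1\}}p\le\int\sqrt p<2^{-k}.$$
By inner regularity, choose a compact set $E_k\subseteq\{Y_k\in S_k\}$ of current probability greater than $1-2^{-k}$.

Lemma 3.8 lets us place each tilt as late as we wish. Place the $i$-th tilt overall at a position $n_i>n_{i-1}$ so large that $g(n_i)\ge i$, and that every previously chosen $E_k$ keeps probability greater than $1-2^{-k}$. This is possible by (3), because only finitely many strict inequalities must be preserved.

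Since $n_i\to\infty$, the probability of each cylinder is eventually constant. The sources therefore converge weakly to a source $\mu$. By (2), $\mu$ satisfies the bias condition. A word of length $n$ is affected only by tilts with $n_i<n$. There are at most $g(n)$ of these, and each at most doubles its probability. Hence $\mu\in\mathcal S(\gamma,g)$.

Each $E_k$ is closed, so weak convergence gives $\mu(E_k)\ge1-2^{-k}$. By Borel–Cantelli, almost every seed belongs to all but finitely many $E_k$. For such a seed, every $X_j$ lies in $\limsup_kS_k$, which is a null set. Inner regularity of the countably many laws now supplies the sets $C_k$. ∎

**A collapsing map.** Next we flatten space near a product of null sets while almost preserving directions.

**Lemma 3.10.** Let $C\subseteq\mathbb R$ be a nonempty compact null set and let $\tau>0$. There are a PL map $\Psi:\mathbb R^d\to\mathbb R^d$ and a finite union $U\supseteq C^d$ of disjoint bounded open boxes such that:

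- $\Psi$ is constant on each box of $U$;
- $\|\Psi(z)-z\|\le\tau$ for all $z$;
- for all $x,y$ there is $s\in[0,1]$ with $\|\Psi(y)-\Psi(x)-s(y-x)\|\le\tau\|y-x\|$.

*Proof.* Fix an integer $m\ge\sqrt d/\tau$ and a bounded open interval $I_0\supseteq C$. Since $C$ is compact and null, we can choose finite unions of open intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_m\supseteq C$ with
$$|I_j|<\min\big\{\tau/\sqrt d,\ \operatorname{dist}(I_j,I_{j-1}^c)\big\},\qquad 1\le j\le m.$$
Put $V_j=I_j^d$ and $\theta_j(a)=|I_j\cap(-\infty,a]|$. Define PL maps by
$$P_j(z)_i=\min\big\{\theta_j(z_i),\ \operatorname{dist}_\infty(z,V_{j-1}^c)\big\},\qquad \Psi(z)=z-\frac1m\sum_{j=1}^mP_j(z).$$
We have $\|P_j(z)\|\le\tau$, which gives the second property.

On $V_j$ the minimum is attained by its first term, so the Jacobian $DP_j$ is the identity. Thus $D\Psi=0$ on $U:=V_m$, which gives the first property.

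Outside $V_{j-1}$ we have $P_j=0$. Every coordinate of $P_j$ is $1$-Lipschitz, so $\|DP_j\|\le\sqrt d$ wherever the Jacobian exists. A point lies in at most one of the sets $V_{j-1}\setminus V_j$. Therefore, off finitely many hyperplanes, $D\Psi$ belongs to the compact convex set
$$\{s\,\mathrm{Id}+E:\ s\in[0,1],\ \|E\|\le\tau\}.$$
Integration along $[x,y]$ proves the third property for generic $x,y$. Continuity extends it to all pairs. ∎

**Masking an objective.** The main step of the construction is the following.

**Proposition 3.11.** Let $\tau\in(0,1]$, let $C_1\subseteq C_2\subseteq\cdots\subseteq\mathbb R$ be nonempty compact null sets, and put $C_\infty=\bigcup_kC_k$. There are Borel maps
$$\Phi:C_\infty^d\to\mathbb R^{d-1},\qquad c:C_\infty^d\times\mathbb R\to\mathbb Q,\qquad\nu:C_\infty^d\to\mathbb Q_{>0},$$
with $\|\Phi(z)-\bar z\|\le\tau$ and with $\Phi(C_k^d)$ finite for $k<\infty$, such that the following holds. For every $1$-Lipschitz $f:\mathbb R^{d-1}\to\mathbb R$ and every $1\le k\le\infty$, there is $F_k:\mathbb R^d\to\mathbb R$ satisfying:

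- (a) $F_k$ is $(1+\tau)$-Lipschitz, and $|F_k(z)-f(\bar z)|\le\tau$ for all $z$.
- (b) For all $z\in\mathbb R^d$ and $\delta\ge0$,
$$\partial_\delta F_k(z)\subseteq\operatorname{Conv}\Big(\{e_1\}\cup\big(\{0\}\times\partial_{\delta+\tau}f(\bar z)\big)\Big)+\tau\mathbb B.$$
- (c) For $z\in C_k^d$ and $y\in\mathbb B_{\nu(z)}(z)$, we have $F_k(y)=y_1+c\big(z,f(\Phi(z))\big)$.
- (d) If $f$ is PL and $k<\infty$, then $F_k$ is PL.

*Proof.* We first make the choices that do not depend on $f$. Start with $\tau_1=\tau/8$. Given $\tau_k$, take $\Psi_k$ and $U_k$ from Lemma 3.10 for $(C_k,\tau_k)$. Choose a rational $\nu_k\in(0,1]$ with $\operatorname{dist}_\infty(C_k^d,U_k^c)\ge3\nu_k$, and set $\tau_{k+1}=\frac12\min\{\tau_k,\nu_k\}$. Then
$$t_k:=\sum_{j\le k}\tau_j\le\frac\tau4,\qquad\sum_{j>k}\tau_j\le\nu_k.\tag{5}$$
Choose increasing positive integers $b_k$ with $2^{-b_k}\le\tau_k\nu_k$. Define a cutoff and a localized rounding map by
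$$w_k(z)=\min\Big\{1,\frac{\operatorname{dist}_\infty(z,U_k^c)}{\nu_k}\Big\},\qquad Q_k(a,z)=a+w_k(z)\big(2^{-b_k}\lfloor2^{b_k}a\rfloor-a\big).$$

Given $f$, put
$$h_0(z)=f(\bar z)-z_1,\qquad h_k(z)=Q_k\big(h_{k-1}(\Psi_k(z)),z\big),\qquad F_k(z)=z_1+h_k(z).\tag{6}$$
The function $h_{k-1}\circ\Psi_k$ is constant on each box of $U_k$. So the correction $h_k-h_{k-1}\circ\Psi_k$ is a constant multiple of $w_k$ on each box, with coefficient at most $2^{-b_k}$ in absolute value, and it vanishes off $U_k$. It is therefore PL, bounded by $\tau_k$, and $\tau_k$-Lipschitz. In particular, (d) holds.

*Control of slopes.* Let $K\subseteq\sqrt2\,\mathbb B$ be compact and convex with $0\in K$, and let $\sigma_K\ge0$ be its support function. Suppose that $h_0(y)-h_0(x)\le\sigma_K(y-x)$ for all $x,y\in\mathbb B_r(z)$, where $\tau\le r\le\infty$. We claim that
$$h_k(y)-h_k(x)\le\sigma_K(y-x)+4t_k\|y-x\|\qquad\text{for }x,y\in\mathbb B_{r-t_k}(z).\tag{7}$$
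This holds for $k=0$. For the inductive step, note that $\Psi_k$ maps $\mathbb B_{r-t_k}(z)$ into $\mathbb B_{r-t_{k-1}}(z)$. Write $\Psi_k(y)-\Psi_k(x)=s(y-x)+e$, with $s\in[0,1]$ and $\|e\|\le\tau_k\|y-x\|$. Then
$$h_k(y)-h_k(x)\le s\big(\sigma_K(y-x)+4t_{k-1}\|y-x\|\big)+(\sqrt2+4t_{k-1})\|e\|+\tau_k\|y-x\|.$$
Since $\sigma_K\ge0$ and $4t_{k-1}\le1$, this proves (7).

*Proof of (a) and (b).* Take $K=\sqrt2\,\mathbb B$ and $r=\infty$. By (7), every $h_k$ is $3$-Lipschitz, so $|h_k-h_{k-1}|\le4\tau_k$. Thus $h_k$ converges uniformly to a function $h_\infty$, and we put $F_\infty(z)=z_1+h_\infty(z)$. The uniform bound in (a) follows from (5).

Now take $r=\delta+\tau$ and
$$K=\operatorname{Conv}\Big(\{0\}\cup\big(\{-1\}\times\partial_{\delta+\tau}f(\bar z)\big)\Big).$$
The hypothesis on $h_0$ holds by the mean value theorem in Fact 2.2. By (7) and its limit, for every $k\le\infty$, all gradients of $F_k$ in the interior of $\mathbb B_{\delta+3\tau/4}(z)$ belong to $e_1+K+\tau\mathbb B$. This set is compact and convex, which proves (b). The Lipschitz bound in (a) follows from (b).

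*Proof of (c).* For $z\in C_\infty^d$, let $j$ be the least index with $z\in C_j^d$. The ball $\mathbb B_{2\nu_j}(z)$ lies in one box of $U_j$, and $w_j=1$ on it. Hence $h_j$ is constant on this ball, with value in $2^{-b_j}\mathbb Z$.

Later roundings fix this value. Stage $i>j$ therefore reduces the radius of constancy by at most $\tau_i$. By (5), every $h_k$ with $j\le k\le\infty$ equals $h_j(z)$ on $\mathbb B_{\nu_j}(z)$.

Set $\nu(z)=\nu_j$, and let $\Phi(z)$ consist of the last $d-1$ coordinates of $\Psi_1\circ\dots\circ\Psi_j(z)$. Then $\|\Phi(z)-\bar z\|\le t_j\le\tau$. Each $\Psi_j$ takes finitely many values on $U_j$, so $\Phi(C_k^d)$ is finite for finite $k$.

Finally, unroll (6). The number $h_j(z)$ is obtained from $a=f(\Phi(z))$ by subtracting a number that depends only on $z$, and then applying $Q_1,\dots,Q_j$ at points that depend only on $z$. For any real $a$, call the result $c(z,a)$. This map is Borel. Its values are rational because $w_j(z)=1$. ∎

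#### 3.3.2 Hardness Results

**The simulation.** The three proofs share one setup. Call a reply *rational* if it has the form $\big(y\mapsto\ell(y_1+c),\ \nu\big)$ with $\ell,c,\nu\in\mathbb Q$ and $\nu>0$. Given one algorithm, or countably many, consider all maps
$$\omega\mapsto A_t(\omega;r_1,\dots,r_{t-1})_i$$
with rational replies $r_1,\dots,r_{t-1}$. This family is countable. Lemma 3.9 gives a source $\mu\in\mathcal S(\gamma,g)$, sets $C_k$, and a Borel set $\Omega_0$ of full measure on which all these maps take values in $C_\infty$.

Fix a rational $\ell>0$ and $\tau\in(0,1]$. For an $\ell$-Lipschitz $f$, let $F_k^f$ be $\ell$ times the function that Proposition 3.11 associates with $f/\ell$. Its oracle answers a query $z\in C_k^d$ with the rational reply
$$\Big(y\mapsto\ell\big(y_1+c(z,f(\Phi(z))/\ell)\big),\ \nu(z)\Big).\tag{8}$$
It answers any other query with $(F_k^f,1)$.

By part (a) of the proposition, $F_k^f$ is $\ell(1+\tau)$-Lipschitz, and its initial gap exceeds that of $f$ by at most $2\ell\tau$. Part (b) and the identity
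$$\min_{0\le s\le1}\big((1-s)^2\ell^2+s^2m^2\big)=\frac{\ell^2m^2}{\ell^2+m^2}$$
show that, for $m>0$,
$$\operatorname{dist}\big(0,\partial_{\delta+\tau}f(\bar z)\big)\ge m\quad\Longrightarrow\quad\operatorname{dist}\big(0,\partial_\delta F_k^f(z)\big)\ge\frac{\ell m}{\sqrt{\ell^2+m^2}}-\ell\tau.\tag{9}$$

Define a value algorithm $B$ as follows. On a seed in $\Omega_0$, it runs $A$. When $A$ asks $z_t$, it evaluates $f$ at $x_t=\Phi(z_t)$ and hands $A$ the reply (8). On other seeds it always queries $0$.

By induction, on $\Omega_0$ all replies are rational and all $z_t$ lie in $C_\infty^d$. So $B$ is well defined and Borel, and **the simulated run is exactly the run of $A$ on $F_\infty^f$**. It is also the run on $F_k^f$ for as long as the queries stay in $C_k^d$.

**Reduction to function values.**

*Proof of Theorem 3.6.* Choose a rational $\ell\in[L',L)$. Then choose $\tau$ so small that
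$$\ell(1+\tau)\le L,\qquad\Delta'+2\ell\tau\le\Delta,\qquad\delta+2\tau\le\delta',\qquad(\epsilon'^{-2}+\ell^{-2})^{-1/2}-\ell\tau>\epsilon.$$
The instance $F=F_\infty^f$ belongs to $\mathcal F_d(L,\Delta)$. Suppose that $x_t$ is not $(\epsilon',\delta')$-GAS for $f$. Since $\mathbb B_{\delta+\tau}(\bar z_t)\subseteq\mathbb B_{\delta'}(x_t)$, we can apply (9) with $m=\epsilon'$. Hence $z_t$ is not $(\epsilon,\delta)$-GAS for $F$.

If $A$ ignores its seed, we can take $\Omega_0=\Omega$, and then $B$ ignores its seed too. ∎

**General zero-respecting algorithms.**

*Proof of Theorem 3.3.* Choose a rational $\ell\in(\sqrt2\epsilon,L)$. Then choose $\tau$ so small that
$$\ell(1+\tau)\le L,\qquad\ell(\delta+4\tau)\le\Delta,\qquad\ell/\sqrt2-\ell\tau>\epsilon.$$
Let $f(\bar z)=\ell\max\{z_2,-\delta-2\tau\}$. Every $F_k^f$ belongs to $\mathcal F_d(L,\Delta)$. By (9) with $m=\ell$, none of these functions has an $(\epsilon,\delta)$-GAS point on the line $\mathbb Re_1$.

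Run an algorithm of the family on $F_\infty^f$ with a seed in $\Omega_0$. Near each query, the function depends only on the first coordinate. All queries therefore lie on $\mathbb Re_1$, which proves (a).

For (b), choose a finite $k$ so large that the first $T$ queries of this run lie in $C_k^d$ with probability at least $1-\eta$. On that event they are also the queries on the PL instance $F_k^f$. ∎

**General algorithms.**

*Proof of Theorem 3.2.* Put $n=d-1$ and $T=\lfloor\beta n/8\rfloor$. We may assume $T\ge1$.

*Parameters.* Choose a rational $\ell<L$ close to $L$, a number $R<\Delta/L$ close to $\Delta/L$, and then a small $\tau$. We require $\ell(1+\tau)\le L$, $\ell(R+2\tau)\le\Delta$, and
$$m:=\ell\left(\sqrt{1-\frac{(\delta+2\tau)^2}{(1-\beta/2)R^2}}-\tau\right)>0,\qquad\frac{\ell m}{\sqrt{\ell^2+m^2}}-\ell\tau>\epsilon.\tag{10}$$
This is possible by continuity. Indeed, at $(\ell,R,\tau)=(L,\Delta/L,0)$, condition (10) reduces to
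$$\frac{\epsilon^2}{L^2-\epsilon^2}+\frac{(\delta L/\Delta)^2}{1-\beta/2}<1,$$
and the left side is at most $(1-\beta)/(1-\beta/2)$.

*A hidden direction.* For a unit vector $u\in\mathbb R^n$, let $f_u(x)=\ell\|x-Ru\|$. Fix the seed, draw $u$ uniformly, and run $B$ on $f_u$. By Gram–Schmidt, with a fixed rule for dependent queries, choose orthonormal $v_1,\dots,v_T$ successively so that $x_t\in\operatorname{span}\{v_1,\dots,v_t\}$.

The value $f_u(x)$ depends on $u$ only through $\langle u,x\rangle$. Thus $v_t$ is determined by the numbers $\langle u,v_i\rangle$ with $i<t$. Conditionally on these, the component of $u$ orthogonal to $v_1,\dots,v_{t-1}$ is uniform on a sphere. By induction, $W=\sum_{t\le T}\langle u,v_t\rangle^2$ has the law of $u_1^2+\dots+u_T^2$.

For $T<n$ and $b>1$, [5, Lemma 2.2] gives
$$\Pr(W\ge bT/n)\le\exp\big(\tfrac T2(1-b+\ln b)\big).$$
Take $b=\beta n/(2T)\ge4$. In this range $1-b+\ln b\le-2b/5$, so $\Pr(W\ge\beta/2)\le e^{-\beta n/10}$.

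We also have $\|x_t-Ru\|^2\ge R^2(1-W)$. By Fubini, we can fix $u$ such that
$$\|x_t-Ru\|^2\ge(1-\beta/2)R^2\qquad\text{for all }t\le T\tag{11}$$
with $\mu$-probability at least $1-e^{-\beta n/10}$. For this $u$, choose a finite $k$ such that $z_1,\dots,z_T\in C_k^d$ with probability at least $1-e^{-\beta n/10}$. Let $E$ be the intersection of these two events with $\Omega_0$.

*A piecewise linear instance.* Let $P$ be a finite symmetric $\tau$-net of the unit sphere that contains the direction of $x-Ru$ for every $x$ in the finite set $\Phi(C_k^d)\setminus\{Ru\}$. Put
$$f(x)=\ell\max_{p\in P}\langle p,x-Ru\rangle.$$
Then $f$ is PL and $\ell$-Lipschitz, with $0\le f\le f_u$. Hence $F_k^f$ is a PL member of $\mathcal F_d(L,\Delta)$. Moreover, $f=f_u$ on $\Phi(C_k^d)$. By (8), on $E$ the first $T$ queries of $A$ on $F_k^f$ are $z_1,\dots,z_T$.

Fix a seed in $E$ and $t\le T$. Write $x_t-Ru=rv$ with $r>0$ and $\|v\|=1$. For $y\in\mathbb B_{\delta+2\tau}(x_t)$, the direction of $y-Ru$ has inner product at least $\sqrt{1-(\delta+2\tau)^2/r^2}$ with $v$. Every $p$ attaining the maximum at $y$ is a nearest net point to that direction, so it lies within $\tau$ of it.

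By (11), every element of $\partial_{\delta+2\tau}f(x_t)$ thus has inner product at least $m$ with $v$. This set contains $\partial_{\delta+\tau}f(\bar z_t)$. Now (9) and (10) show that $z_t$ is not $(\epsilon,\delta)$-GAS. ∎

#### 3.3.3 Matching Algorithms

We use the online-to-nonconvex conversion of [4], and include a proof in the form we need.

**Lemma 3.12.** Let $F$ be Lipschitz, and let $\phi$ be continuous with $\phi(0)-\inf\phi\le2\Delta$. Suppose that for every $x$ and every $\|v\|\le\delta/4$ we can sample a vector $\xi$ with
$$\phi(x+v)-\phi(x)\le\langle\mathbb E\xi,v\rangle,\qquad\mathbb E\xi\in\partial_{\delta/4+\|v\|}F(x),\qquad\mathbb E\|\xi\|^2\le V^2.$$
For $\eta\in(0,1)$, put
$$J=\Big\lceil\frac{16\Delta}{\eta\epsilon\delta}\Big\rceil,\qquad M=\Big\lceil\frac{16V^2}{\eta^2\epsilon^2}\Big\rceil,\qquad D=\frac\delta{4M}.$$
Starting at $0$, run $J$ consecutive epochs. In an epoch starting at $x_0$, set $v_1=0$. For $i=1,\dots,M$, sample $\xi_i$ at $(x_{i-1},v_i)$ and set
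$$x_i=x_{i-1}+v_i,\qquad v_{i+1}=\operatorname{Proj}_{D\mathbb B}\Big(v_i-\frac D{V\sqrt M}\xi_i\Big).$$
With probability at least $1-\eta$, some epoch starts at an $(\epsilon,\delta/2)$-GAS point of $F$.

*Proof.* Expand $\|v_{i+1}-v\|^2$, sum over $i$, and minimize over $v\in D\mathbb B$. This gives
$$\sum_i\langle\xi_i,v_i\rangle\le-D\Big\|\sum_i\xi_i\Big\|+\frac{DV\sqrt M}2+\frac D{2V\sqrt M}\sum_i\|\xi_i\|^2.$$
The conditional mean of each $\xi_i$ lies in $\partial_{\delta/2}F(x_0)$. The sum of the deviations from these means has expected norm at most $V\sqrt M$. Hence
$$\mathbb E[\phi(x_M)-\phi(x_0)]\le2DV\sqrt M-DM\,\mathbb E\operatorname{dist}\big(0,\partial_{\delta/2}F(x_0)\big).$$
Summing over epochs bounds the average of these expected distances by $8\Delta/(J\delta)+2V/\sqrt M\le\eta\epsilon$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.4.* (a) Take $\phi=F$. Query $z=x+sv$ with $s$ uniform on $[0,1]$, and let $\xi$ be the least-norm maximizer of $\langle\cdot,v\rangle$ over $\partial F(z)$. By Fact 2.2, Lemma 3.12 applies with $V=L$.

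Each epoch start is queried, because $v_1=0$. All queries lie in the span of earlier subgradients, so the method is general zero-respecting.

Take $\eta=\frac12$ and run the method $\lceil b\rceil+2$ times, reading the uniform variables from disjoint subsequences of the seed. Under $\lambda$, all runs fail with probability at most $2^{-b-2}$. Every $\mu\in\mathcal S(\gamma,g)$ satisfies $\mu\le2^b\lambda$, so under $\mu$ this probability is at most $\frac14$.

(b) As in [13], we smooth the objective. Let $\rho=\min\{\delta/4,\Delta/L\}$, and let $\phi$ be the average of $F$ over balls of radius $\rho$. Then $\phi(0)-\inf\phi\le2\Delta$. Take
$$\xi=\frac d{2\rho}\big(F(x+sv+\rho w)-F(x+sv-\rho w)\big)w,$$
with independent $s$ and $w$, uniform on $[0,1]$ and on the unit sphere.

The difference in parentheses is odd and $2\rho L$-Lipschitz in $w$. By the Poincaré inequality on the sphere, its second moment is at most $4\rho^2L^2/(d-1)$. So Lemma 3.12 applies with $V^2=2dL^2$. Take $\eta=\frac1{12}$ and also query each epoch start. The cost is $O(d\Gamma)$ values.

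*Finitely many fair bits suffice.* Each update is Lipschitz in $(x,v,s,w)$, with a constant independent of $F$. The epoch starts are therefore Lipschitz functions of the $JM$ samples, uniformly in $F$.

Replace the law of $(s,w)$ by a sufficiently close finitely supported law with dyadic weights. The two runs can be coupled so that, except with probability $\eta$, all epoch starts move by at most $\delta/2$. We obtain a method that uses $n^*$ fair bits, with $n^*$ independent of $F$, and queries an $(\epsilon,\delta)$-GAS point with probability at least $1-2\eta$.

*Extraction with a constant seed.* Let $\alpha=-\log_2(\frac12+\gamma)$. Choose an integer $n_0\ge2/\alpha$, depending only on $\gamma$, such that $\sum_{i\ge0}2^{-\alpha(n_0+i)/4}\le\eta$. Put $n_{j+1}=n_j+\lfloor\alpha n_j/2\rfloor$, and choose $I$ with $n_I\ge n^*$.

Read consecutive blocks $W_{I-1},\dots,W_0$ from the source, in this order, with $W_j$ of length $n_j$. Given $Y_0\in\{0,1\}^{n_0}$, obtain $Y_{j+1}$ by appending to $Y_j$ the first $\lfloor\alpha n_j/2\rfloor$ bits of the product $Y_jW_j$ in $\mathrm{GF}(2^{n_j})$.

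Given the blocks read before it, $W_j$ has min-entropy at least $\alpha n_j$. Suppose that $Y_j$ is uniform and independent of $W_{I-1},\dots,W_j$. The leftover hash lemma [10] then says that, conditionally on $W_{I-1},\dots,W_{j+1}$, the word $Y_{j+1}$ is within statistical distance $2^{-\alpha n_j/4}$ of uniform.

By induction and the triangle inequality, an independent uniform $Y_0$ makes $Y_I$ uniform up to distance $\eta$. The method driven by $Y_I$ then fails with probability at most $3\eta=\frac14$. Now run it for all $2^{n_0}$ values of $Y_0$. The probability that all runs fail is at most $\frac14$, and the total cost is $2^{n_0}O(d\Gamma)$. ∎

**Remark 3.13 (other classes of sources).** The lower bounds use $\mathcal S(\gamma,g)$ only through Lemma 3.9. They hold for every class $\mathcal M$ of sources that satisfies the conclusion of that lemma.

For Theorem 3.3(a), this condition is also necessary. Suppose it fails for maps $X_j$. Then, under each $\mu\in\mathcal M$, the law of some $X_j$ has a nonzero absolutely continuous part. Interleave, over all $j$, infinite repetitions of the method of Theorem 3.4(a), driven by the binary digits of $X_j$ modulo $1$. For any fixed instance, the reals whose digits make every repetition fail form a null set. This general zero-respecting algorithm therefore reaches a GAS point with positive probability, for every instance and every $\mu\in\mathcal M$.

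## 4 Concluding Remarks

Both impossibility results of Tian and So extend to algorithms with infinitely many, almost fair, adversarially biased coins. For the classes $\mathcal S(\gamma,g)$ and the accuracies of Corollary 3.5, dimension-free computation is possible exactly when the entropy loss is bounded. Otherwise the complexity is linear in $d$, and function values alone attain that order.

The resisting source depends on the algorithm. This is unavoidable, since any known atomless source can be transformed into fair bits. Our proof also gives no bound on the number of affine pieces in the hard instances. It remains open how the complexity depends on that number, and what the exact joint dependence on $d$, $\epsilon$ and $\delta$ is.
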